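# Admissibility in Adaptive Subspace Detection: Classification of the Invariant Detectors in Codimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of a signal in a known $r$-dimensional subspace of $\mathbb C^N$, in complex Gaussian noise of unknown covariance, from $K_P$ primary and $K_S\ge N$ secondary vectors. The standard detectors are invariant under the natural group of the problem. For $1\le r\le N-2$, every $K_P$, and every false-alarm probability in $(0,1)$, we determine which invariant detectors are admissible among *all* detectors. With a first-order signal and homogeneous noise, they are exactly those that threshold a symmetric, convex, nondecreasing function of the $\min(r,K_P)$ largest eigenvalues of the primary scatter matrix relative to the pooled one. None of them uses the subspace beyond its dimension. With a second-order signal, or with an unknown noise scale, no invariant detector is admissible. Each inadmissible invariant detector is beaten, at every covariance matrix and every nonzero signal of the model, by a detector with exactly the same constant false-alarm probability. This applies to the four known-subspace generalized likelihood ratio tests of the unified theory of Orlando, Ricci, and Scharf, and to the adaptive coherence estimator.

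## I. Introduction

Adaptive detection with a secondary channel began with the generalized likelihood ratio test (GLRT) of Kelly [3] and its multidimensional version [4]. The adaptive matched filter followed [5], and then the adaptive coherence estimator (ACE) [6], [7], which tolerates an unknown scale between the two channels. Range-spread subspace signals were treated in [8]. Orlando, Ricci, and Scharf [1] organized the subject into eight GLRTs. The signal model is first-order (FO) or second-order (SO), the subspace is known (KS) or unknown (US), and the environment is homogeneous (HE) or partially homogeneous (PHE). These tests are compared by simulation in [2].

All of these detectors are invariant under the linear maps that preserve the signal subspace. Invariance guarantees a constant false-alarm rate (CFAR), and the optimality theory of the subject has largely been developed within the invariant class [9], [10]. For example, ACE is uniformly most powerful invariant [11]. This leaves a basic question. Can a detector outside the class be better for every noise covariance and every signal?

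The closest earlier work concerns the real-valued analogue of the first-order homogeneous problem. Marden and Perlman [12] and Marden [13] characterized the tests that are admissible *among invariant tests*, and showed that several popular tests fail even this requirement. In the other direction, Stein [14] and Schwartz [15] gave a convexity condition that is sufficient for admissibility among all tests in multivariate analysis of variance. Its use for the overall $T^2$ test with covariates was noted in [12] and later questioned in [16].

The aim of this paper is a necessary and sufficient condition for admissibility among all detectors, in each of the four known-subspace problems of [1]. Sufficiency follows by the method of [14], [15], and we include the proof. The main work is necessity.

Several known ideas enter. Shrinking nuisance regression coefficients improves *estimation* when the covariates are random, as shown by Brown [17] and Spiess [18], following James and Stein [19]. Passing to the triangular group is also Stein's idea [19], [20]. An inadmissible best invariant test in a location problem appears in [21], and separation arguments of the kind we use underlie [12], [13]. The step specific to this paper is to show that shrinkage, carried out by rotating the whitened data, acts on the detection probability as a backward heat flow on the steering directions.

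### A. A preview of the paper

For $1\le r\le N-2$, $K_S\ge N$, and false-alarm probability in $(0,1)$, the admissible invariant detectors are as follows.

- *First-order model, known scale:* the convex eigenvalue detectors of Theorem 1, and no others.
- *First-order model, unknown scale:* none. Moreover, no invariant detector is maximin at any signal-to-noise ratio (Theorem 2).
- *Second-order model, known scale:* none (Theorem 3).
- *Second-order model, unknown scale:* none (Corollary 1).

These are finite-sample results, and they assume no smoothness of the detector. They prove that dominating detectors exist, but give no useful bound on the gain. Section V applies them to the GLRTs of [1]. It also shows that a closed-form CFAR detector gains a nonvanishing amount in high dimension.

### B. Notation

The symbols $\dagger$, $\operatorname{Tr}$, and $\|\cdot\|$ denote conjugate transpose, trace, and Frobenius norm. Expectation is $\mathbb E$, and $U(l)$ is the unitary group. Averages over compact groups use Haar probability measure. Cholesky factors are lower triangular with positive diagonal. In estimates, $c$ and $C$ are positive constants that may change from line to line. They never depend on the noise covariance or on the signal.

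## II. Four Problems with a Known Subspace

### A. First- and second-order models

The data are $Z=[Z_P\ Z_S]\in\mathbb C^{N\times K}$, with $K=K_P+K_S$ and independent blocks

$$Z_P\sim\mathcal{CN}(HX,\,I_{K_P}\otimes R),\qquad Z_S\sim\mathcal{CN}(0,\,I_{K_S}\otimes\gamma R).$$

The matrix $H\in\mathbb C^{N\times r}$ is a known orthonormal basis of the subspace $\langle H\rangle$, and $R\succ0$ is unknown. Either $\gamma=1$ (HE) or $\gamma>0$ is unknown (PHE).

Under $H_0$, $X=0$. Under $H_1$, the first-order model takes $X\ne0$ deterministic and unknown. The second-order model gives $X$ independent $\mathcal{CN}(0,R_s)$ columns, with $R_s\succeq0$ unknown and nonzero. Throughout,

$$K_S\ge N,\qquad r\ge1,\qquad m=N-r\ge2 .$$

We also set $p=\min(r,K_P)$ and $n=K-m$, so that $n\ge r+K_P\ge2$.

### B. Invariance and admissibility

Put $S_P=Z_PZ_P^\dagger$ and $S_S=Z_SZ_S^\dagger$. By sufficiency, a detector is a measurable function $\phi(Z_P,S_S)\in[0,1]$, the probability of deciding $H_1$. Fractional values need no external randomization, because $S_S^{-1/2}Z_S$ has a fixed nonatomic law and is independent of $(Z_P,S_S)$.

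A detector is *invariant* if

$$\phi(gZ_PU,\ gS_Sg^\dagger)=\phi(Z_P,S_S)$$

for every unitary $U$ and every invertible $g$ with $g\langle H\rangle=\langle H\rangle$. For unknown $\gamma$, we also require invariance under positive scaling of $S_S$. An invariant detector has a constant false-alarm probability $P_{fa}=\alpha$. We always assume $0<\alpha<1$.

A detector is *admissible* if no other detector has $P_{fa}$ nowhere larger and detection probability $P_d$ nowhere smaller, with strict inequality somewhere. We call $\phi$ *strictly dominated* if some detector has $P_{fa}=\alpha$ at every null parameter and a larger $P_d$ at every alternative.

### C. Interpretations and important statistics

Choose orthonormal coordinates in which $H=[0\ \ I_r]^T$. We use the following quantities.

- $S=S_P+S_S=TT^\dagger$ and $R=\Lambda\Lambda^\dagger$ are Cholesky factorizations.
- $W=T^{-1}Z_P$ lies in $\mathcal B=\{W:W^\dagger W\prec I\}$. Its first $m$ rows form $W_1$.
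- $q_1\ge q_2\ge\cdots$ are the eigenvalues of $W^\dagger W$. The nonzero eigenvalues of the matrix $T_P=S_S^{-1/2}S_PS_S^{-1/2}$ of [1] are the nonzero $q_i/(1-q_i)$.
- $M\in\mathbb C^{r\times K_P}$ is defined by $\Lambda^{-1}HX=HM$. The signal-to-noise ratio (SNR) is $\|M\|^2$.
- $A=\Lambda^{-1}T$, and $A_H=H^\dagger A$ consists of its last $r$ rows. The first row of $A_H$ is $(E,a,0,\dots,0)$, with $E\in\mathbb C^{1\times m}$ and $a>0$.

Since $T^{-1}$ preserves $\langle H\rangle$, an invariant detector is a function $\phi(W)$. This function is invariant under the group $\mathcal U_0$ of maps $W\mapsto\operatorname{diag}(V_1,V_2)WU$, where $V_1\in U(m)$, $V_2\in U(r)$, and $U\in U(K_P)$. Define

$$c_M(A,W)=\cosh\!\big(2\operatorname{Re}\operatorname{Tr}A_HWM^\dagger\big)-1\ \ge0 .$$

**Lemma 1.** *Let $\gamma=1$. Under $H_0$, the matrices $A$ and $W$ are independent. The entries of $A$ are independent, with $A_{ij}\sim\mathcal{CN}(0,1)$ for $i>j$ and $A_{ii}^2\sim\mathrm{Gamma}(K-i+1)$. The law $\nu$ of $W$ has density proportional to $\det(I-W^\dagger W)^{K_S-N}$ on $\mathcal B$.*

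*Suppose $\psi(T,W)$ is even in $W$ and $\int\psi(T,W)\,d\nu=\alpha$ for every $T$. Then $P_{fa}(\psi)=\alpha$ for every $R$, and for invariant $\phi$ of level $\alpha$ in the first-order model,*

$$P_d(\psi)-P_d(\phi)=e^{-\|M\|^2}\,\mathbb E\int(\psi-\phi)\,c_M\,d\nu .\tag{1}$$

*Here and below, $A$ has its null law.*

*Proof.* The distributional statements are the complex Bartlett decomposition of $\Lambda^{-1}Z$ and the law of a corner of a Haar unitary matrix [22], [23]. The likelihood ratio is $\exp(2\operatorname{Re}\operatorname{Tr}A_HWM^\dagger-\|M\|^2)$. Evenness replaces the exponential by $\cosh$, and equality of the conditional levels lets us subtract 1. ∎

If $V_2$ is an independent Haar matrix, then $A_H\operatorname{diag}(I_m,V_2)=[\tilde E\ \tilde A]$ has density proportional to

$$|\det\tilde A|^{2(n-r)}\exp\big(-\|\tilde E\|^2-\|\tilde A\|^2\big),\tag{2}$$

because $\tilde A\tilde A^\dagger$ is Wishart with $n$ degrees of freedom.

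Let $k_M(W)$ be the $\mathcal U_0$-average of $\mathbb E\,c_M(A,W)$. The next lemma says that it increases when the large eigenvalues are moved into the signal subspace.

**Lemma 2.** *Suppose $WW^\dagger$ is not a multiple of $I_N$. Let $W^+$ and $W^-$ be left unitary multiples of $W$ for which $W^\pm W^{\pm\dagger}$ is diagonal, with nondecreasing and nonincreasing entries, respectively. Then there is $d>0$ such that*

$$k_M(W^+)-k_M(W^-)\ge d\,\|M\|^2\quad\text{for all }M .$$

*Proof.* See Appendix A. ∎

The exceptional set $\{WW^\dagger\propto I_N\}$ has real codimension at least two. It is a single point if $K_P<N$, and has codimension $N^2-1$ otherwise.

## III. First-Order Models: Derivations

### A. Known subspace $\langle H\rangle$, known $\gamma$

**Theorem 1.** *Let $1\le r\le N-2$ and $K_S\ge N$. In the first-order homogeneous problem, an invariant detector $\phi$ with $0<\alpha<1$ is admissible if and only if, almost everywhere,*

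$$\phi=\mathbf 1\{F(q_1,\dots,q_p)>\eta\}\tag{3}$$

*for some $\eta$ and some symmetric, convex, coordinatewise nondecreasing $F:[0,1)^p\to\mathbb R$. Every other such invariant detector is strictly dominated.*

*Proof of sufficiency.* Take a data point $Z^0$ with $F(q)>\eta$ and $q_p>0$; the second condition holds almost everywhere. Let $b\ge0$ be a subgradient of $F$ at $q=(q_1,\dots,q_p)$, and put $\eta'=b\cdot q-F(q)+\eta$. Choose $Y\in\mathbb C^{r\times K_P}$ with $Y^\dagger Y=\sum_{i\le p}b_iv_iv_i^\dagger$, where the $v_i$ are the leading eigenvectors of $W^\dagger W$ at $Z^0$.

Then $\|WY^\dagger\|^2>\eta'$ at $Z^0$. By the symmetry of $F$ and von Neumann's trace inequality, $\|WY^\dagger\|^2\le\eta'$ on the whole acceptance region. Also,

$$\|WY^\dagger\|^2=\max_{V\in\mathbb C^{N\times r}}\ell_V(Z),\qquad \ell_V(Z)=2\operatorname{Re}\operatorname{Tr}V^\dagger Z_PY^\dagger-\operatorname{Tr}V^\dagger SV .$$

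Matrices $V$ with $V^\dagger H$ invertible are dense. So for one of them, the open set $\{\ell_V>\eta'\}$ contains $Z^0$ and misses the acceptance region. Countably many such sets cover almost all of the rejection region.

Suppose a competitor $\psi$ is less than 1 on a subset of positive measure of one such set. Consider the alternatives

$$X=(V^\dagger H)^{-1}Y,\qquad R^{-1}=I+sVV^\dagger,\qquad s\ge0 .$$

Their densities $f_s$ are proportional to $e^{s(\ell_V-\eta')}f_0$, and as $s\to\infty$,

$$\int(\phi-\psi)e^{s(\ell_V-\eta')}f_0\ \ge\int_{\{\ell_V>\eta'\}}(1-\psi)e^{s(\ell_V-\eta')}f_0-1\ \longrightarrow\ \infty .$$

Thus $P_d(\psi)<P_d(\phi)$ for large $s$. A competitor whose $P_d$ is nowhere smaller must therefore satisfy $\psi\ge\phi$ almost everywhere. The false-alarm constraint then gives $\psi=\phi$ almost everywhere. ∎

For necessity, we introduce a convex envelope of the acceptance region:

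$$|M|_\phi=\operatorname*{ess\,sup}_{W:\ \phi(W)<1}\|WM^\dagger\|,\qquad \mathcal C=\{W:\ \|WM^\dagger\|<|M|_\phi\ \text{ for all }M\ne0\}.$$

Since $\alpha<1$, $|\cdot|_\phi$ is a norm. The set $\mathcal C$ is the open unit ball of a norm invariant under left and right unitary multiplication. Taking $M$ of rank one shows that $\mathcal C\subset\mathcal B$. Taking a countable dense set of $M$ shows that $\phi=1$ almost everywhere outside $\mathcal C$.

**Lemma 3.** *If $\int_{\mathcal C}\phi\,d\nu>0$ and $\phi$ is not strictly dominated, then $\phi(VW)=\phi(W)$ almost everywhere, for each $V\in U(N)$.*

**Lemma 4.** *If $\int_{\mathcal C}\phi\,d\nu>0$ and $\phi(VW)=\phi(W)$ almost everywhere for each $V\in U(N)$, then $\phi$ is strictly dominated.*

*Proofs.* See Appendices C and D, which use the separation lemma of Appendix B. ∎

*Proof of necessity.* Suppose $\phi$ is not strictly dominated. Lemmas 3 and 4 force $\int_{\mathcal C}\phi\,d\nu=0$, so $\phi=1-\mathbf 1_{\mathcal C}$ almost everywhere. By right unitary invariance and von Neumann's inequality, this is (3) with $\eta=1$ and

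$$F(x)=\max_{|M|_\phi=1}\ \max_{\pi}\ \sum_{i\le p}\sigma_i^2(M)\,x_{\pi(i)} .$$

Here the $\sigma_i(M)$ are singular values and $\pi$ ranges over permutations. ∎

### B. Known subspace $\langle H\rangle$, unknown $\gamma$

The constructions behind Theorem 1 are not CFAR when $\gamma$ is unknown. A different source of improvement is available here: full invariance discards information about $\gamma$, and triangular invariance retains some of it.

**Theorem 2.** *Let $1\le r\le N-2$ and $K_S\ge N$. In the first-order partially homogeneous problem, every invariant detector with $0<\alpha<1$ is strictly dominated. The dominating detector can be chosen so that, at every positive SNR, its worst-case $P_d$ is strictly larger as well.*

*Proof.* See Appendix E. ∎

## IV. Second-Order Models: Derivations

A second-order alternative is a mixture of first-order alternatives with $X\neq0$ almost surely. Strict domination in a first-order problem therefore carries over to the corresponding second-order problem.

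### A. Known subspace $\langle H\rangle$, known $\gamma$

**Theorem 3.** *Let $1\le r\le N-2$ and $K_S\ge N$. In the second-order homogeneous problem, every invariant detector with $0<\alpha<1$ is strictly dominated.*

*Proof.* By the proof of Theorem 1, only $\phi=1-\mathbf 1_{\mathcal C}$ remains to be treated. The set $\mathcal B\setminus\{WW^\dagger\propto I\}$ is connected and meets both $\mathcal C$ and its complement. It therefore contains a point $W\in\partial\mathcal C$. The points $W^\pm$ of Lemma 2 also lie in $\partial\mathcal C\cap\mathcal B$.

Let $\Theta\ne0$ be the covariance of the columns of $M$, and put $\Theta'=\Theta(I+\Theta)^{-1}\prec I$. Average (1) over $M$, absorbing $e^{-\|M\|^2}$ into the Gaussian law. For $\mathcal U_0$-invariant $\psi(W)$ of level $\alpha$, the gain in $P_d$ is then a positive multiple of $\int(\psi-\phi)\,j\,d\nu$. Here $j$ is the mean of $k_M$ when $M$ has independent $\mathcal{CN}(0,\Theta')$ columns.

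Lemma 2 gives $j(W^+)-j(W^-)\ge dK_P\operatorname{Tr}\Theta'$. Moreover, $j$ is the $\mathcal U_0$-average of

$$\mathbb E\exp\big(\operatorname{Tr}\Theta'A_HWW^\dagger A_H^\dagger\big)-1 .$$

On $\{W^\dagger W\preceq\theta I\}$ with $\theta<1$, its gradient is at most $C\operatorname{Tr}\Theta'\ \mathbb E[\|A_H\|^2e^{\theta\|A_H\|^2}]$, and this expectation is finite. Hence $W^\pm$ have $\mathcal U_0$-invariant neighborhoods $O^\pm$, independent of $\Theta$, with $\inf_{O^+}j>\sup_{O^-}j$. For small $\kappa>0$,

$$\psi=\phi+\kappa\left[\frac{(1-\phi)\mathbf 1_{O^+}}{\int_{O^+}(1-\phi)\,d\nu}-\frac{\phi\,\mathbf 1_{O^-}}{\int_{O^-}\phi\,d\nu}\right]$$

is a detector that strictly dominates $\phi$. ∎

### B. Known subspace $\langle H\rangle$, unknown $\gamma$

Theorem 2 and the remark on mixtures settle the last case.

**Corollary 1.** *Let $1\le r\le N-2$ and $K_S\ge N$. In the second-order partially homogeneous problem, every invariant detector with $0<\alpha<1$ is strictly dominated.*

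## V. Consequences for the GLR Detectors

### A. The detectors of the unified theory

By the second-order known-subspace GLRTs we mean the tests defined by the global likelihood suprema. Part 1 below also holds for any invariant numerical approximation of them.

**Corollary 2.** *Let $1\le r\le N-2$, $K_S\ge N$, and $0<\alpha<1$.*

1. *Each of FO-KS-HE, FO-KS-PHE, SO-KS-HE, and SO-KS-PHE, whenever it exists, is strictly dominated in the problem for which it was derived.*
2. *FO-US-HE, and SO-US-HE in the range $r\le K_P\le N$ treated in [1], are admissible in the first-order homogeneous problem, whether the subspace is known or unknown.*
3. *For $K_P=1$, the only admissible invariant detector in the first-order homogeneous known-subspace problem thresholds $Z_P^\dagger S_S^{-1}Z_P$. With $\gamma$ unknown, ACE is neither admissible nor maximin.*

*Proof.* A GLR is invariant under any group of linear maps preserving both hypotheses. So part 1 follows from Theorems 2 and 3 and Corollary 1, except for FO-KS-HE. Its statistic is

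$$\det(I-W_1^\dagger W_1)\big/\det(I-W^\dagger W),$$

with a threshold exceeding 1. Let $W$ have a single nonzero row, of norm close to 1. The statistic equals 1 if this is the first row, and is arbitrarily large if it is the last. By continuity, the detector is not almost everywhere of the form (3).

For part 2, the statistics of [1] are increasing functions of $\sum_{i\le p}\varphi(q_i)$. For FO-US-HE, $\varphi(q)=-\log(1-q)$. For SO-US-HE,

$$\varphi(q)=\Big[K_P\log\frac{K_P}{Kq}+K_S\log\frac{K_S}{K(1-q)}\Big]\mathbf 1\{q>K_P/K\}.$$

Both functions are convex and nondecreasing. The sufficiency proof shows that any competitor at least as good equals $\phi$ almost everywhere. This remains true when the alternative is enlarged to all subspaces.

Part 3 follows from Theorem 1 with $p=1$, and from Theorem 2. ∎

The admissible unknown-subspace detectors need not be preferable to the known-subspace ones. The conclusion is that a detector which uses $\langle H\rangle$ must give up full invariance in order to be admissible.

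### B. A closed-form example

Let $K_P=r=1$ and $\gamma=1$. Write the last row of $T$ as $T_{NN}(J,1)$, and let $w_N$ be the last entry of $W$. Using a James–Stein factor as in [18], consider

$$\frac{|w_N+\hat\tau JW_1|^2}{(1+\hat\tau^2\|J\|^2)(1-\|W\|^2)}\ \underset{H_0}{\overset{H_1}{\gtrless}}\ \alpha^{-1/(K-N)}-1,\qquad \hat\tau=\min\Big\{1,\frac{m}{n\|J\|^2}\Big\}.\tag{4}$$

Replacing $\hat\tau$ by 0 gives Kelly's detector. Let $Q(x)=\Pr\{|\sqrt x+\zeta|^2>\log(1/\alpha)\}$, with $\zeta\sim\mathcal{CN}(0,1)$. This is the $P_d$ of the known-covariance matched filter at SNR $x$.

**Theorem 4.** *Detector (4) has $P_{fa}=\alpha$ for all $R$. Suppose $N\to\infty$, $N/K\to\beta\in(0,1)$, the SNR tends to $\rho<\infty$, and $(H^\dagger RH)(H^\dagger R^{-1}H)-1\to\chi<\infty$. Then Kelly's detector has $P_d\to Q(\rho(1-\beta))$, whereas (4) has*

$$P_d\to Q\Big(\rho\Big[1-\beta+\frac{\beta^2}{\beta+\chi}\Big]\Big).$$

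*Proof.* The statistic is $|eW|^2/(1-\|W\|^2)$ for a unit row vector $e$ depending only on $T$. Under $H_0$ and given $T$, it is a ratio of independent $\mathrm{Gamma}(1)$ and $\mathrm{Gamma}(K-N)$ variables. This gives $P_{fa}$.

From $T=\Lambda A$ we get $J=(B+E)/a$, where $B$ is independent of $(E,a)$. In probability under $H_0$,

$$\|B\|^2/K\to\chi,\qquad \|E\|^2/K\to\beta,\qquad BE^\dagger/K\to0,\qquad a^2/K\to1-\beta .$$

Hence $\hat\tau\to\tau=\beta/(\beta+\chi)$, $\|A_H\|^2/K\to1$, and $eA_H^\dagger/\sqrt K\to(1-\beta+\tau\beta)^{1/2}$.

The vector $W$ is part of a uniform unit vector in $\mathbb C^K$, independent of $A$. So $(A_HW,\sqrt K\,eW)$ converges to a pair of standard complex normal variables with that correlation, and $1-\|W\|^2\to1-\beta$. Le Cam's third lemma [20], with the likelihood ratio of Lemma 1, gives the limit. For Kelly's detector the correlation is $\lim a/\sqrt K=(1-\beta)^{1/2}$. ∎

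At $\chi=0$, the whole Reed–Mallett–Brennan loss [24] is recovered, which is 3 dB when $K_S=2N$. The gain vanishes as $\chi\to\infty$. We do not claim that (4) itself dominates Kelly's detector in finite samples.

## VI. Conclusions

For a known subspace of codimension at least two and $K_S\ge N$, we have determined the admissible invariant detectors in all four signal and noise models of [1]. They exist only in the first-order homogeneous model, where they use only the dimension of the subspace. Every other nontrivial invariant detector can be improved at all alternatives without losing the CFAR property.

The cases $r\ge N-1$, and the classification for unknown-subspace alternatives, are not settled here. It would also be useful to have closed-form detectors that combine finite-sample domination with gains of the size seen in Theorem 4.

## Appendix A: Proof of Lemma 2

Let $s_\lambda$ and $s_{\lambda/\mu}$ denote Schur and skew Schur functions, and put $(l)_\lambda=\prod_{(i,j)\in\lambda}(l+j-i)$. We use two standard identities [25], [26]. First, for $r\times K_P$ matrices $Y,M$ and independent Haar matrices $V,U$,

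$$\mathbb E\exp\big(2\operatorname{Re}\operatorname{Tr}VYUM^\dagger\big)=\sum_\lambda b_\lambda\,s_\lambda(MM^\dagger)\,s_\lambda(YY^\dagger),$$

where $\lambda$ has at most $p$ parts and $b_\lambda>0$. Second, $\mathbb E\,s_\lambda(GD)=(l)_\lambda s_\lambda(D)$ when $G$ is standard complex Wishart with $l$ degrees of freedom.

Let $WW^\dagger$ be diagonal. Write $x'=(x_1,\dots,x_r)$ for its entries in the signal rows and $x''=(x_{r+1},\dots,x_N)$ for the others. The law (2) is left unitarily invariant, so

$$k_M(W)=\sum_{\lambda\ne\emptyset}b_\lambda s_\lambda(MM^\dagger)\,e_\lambda(x),\qquad e_\lambda(x)=\mathbb E\,s_\lambda\big(\tilde A\operatorname{diag}(x')\tilde A^\dagger+\tilde E\operatorname{diag}(x'')\tilde E^\dagger\big).$$

The function $\mathbb E\,s_\lambda(Y+\tilde E\operatorname{diag}(x'')\tilde E^\dagger)$ is a unitarily invariant polynomial in the Hermitian matrix $Y$. It thus equals $\sum_\mu\beta_\mu s_\mu(Y)$, with coefficients independent of $n$, and $e_\lambda=\sum_\mu\beta_\mu(n)_\mu s_\mu(x')$. If $n$ is replaced by $r$, then (2) is standard Gaussian and $e_\lambda=(r)_\lambda s_\lambda(x)$. This identifies the $\beta_\mu$ and gives

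$$e_\lambda(x)=(r)_\lambda\sum_{\mu\subset\lambda}\frac{(n)_\mu}{(r)_\mu}\,s_\mu(x')\,s_{\lambda/\mu}(x'').$$

We claim that exchanging $x_r$ and $x_{r+1}$ cannot increase $e_\lambda$ when $x_r\ge x_{r+1}$. By continuity, assume both are positive. Apply the branching rule to these two variables. It writes $e_\lambda$ as a combination, with nonnegative coefficients free of $x_r$ and $x_{r+1}$, of sums

$$\sum_\mu\frac{(n)_\mu}{(r)_\mu}\ x_r^{|\mu|-|\mu^-|}\,x_{r+1}^{|\mu^+|-|\mu|}.$$

Here $\mu^\pm$ are fixed partitions. The parts of $\mu$ range independently over

$$\max(\mu^-_i,\mu^+_{i+1})\le\mu_i\le\min(\mu^-_{i-1},\mu^+_i),\qquad \mu_0^-=\infty .$$

The monomials add up to $s_{\mu^+/\mu^-}(x_r,x_{r+1})$, which is symmetric. After normalization, they make the $\mu_i$ independent, with probabilities proportional to $(x_r/x_{r+1})^{\mu_i}$. These laws increase stochastically with $x_r/x_{r+1}$, and $(n)_\mu/(r)_\mu$ increases in each $\mu_i$. The claim follows.

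Since $e_\lambda$ is symmetric within $x'$ and within $x''$, a sequence of such exchanges leads from $W^+$ to $W^-$. Every term of $k_M(W^+)-k_M(W^-)$ is therefore nonnegative. Finally,

$$e_{(1)}=n\sum_{i\le r}x_i+r\sum_{i>r}x_i,\qquad n>r,$$

so the term $\lambda=(1)$ is a positive multiple of $\|M\|^2$. ∎

## Appendix B: A Separation Lemma

Assume $\int_{\mathcal C}\phi\,d\nu>0$. Let $\Omega=\theta\,\mathcal C$, with $\theta<1$ close enough to 1 that both $\phi$ and $1-\phi$ have positive integrals over $\Omega$. Set

$$\mathcal N(M)=\|M\|^2(1+\|M\|)^2\,e^{\theta|M|_\phi^2}.$$

*An upper bound on $\Omega$.* For $W\in\overline\Omega$, we have $2|\operatorname{Tr}A_HWM^\dagger|\le\theta\|A_H\|^2+\theta|M|_\phi^2$. Using $\cosh x-1\le x^2e^{|x|}$ and $|\sinh x|\le|x|e^{|x|}$, we get

$$\|c_M(A,\cdot)\|_{C^3(\overline\Omega)}\le C\,\frac{\mathcal N(M)}{1+\|M\|}\,(1+\|A_H\|)^3e^{\theta\|A_H\|^2}.\tag{5}$$

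The right side remains integrable after multiplication by $1+a^{-3}$ and any polynomial in $\|A_H\|$. Indeed, $\theta<1$, and $a$ has density proportional to $a^{2n-1}e^{-a^2}$ with $n\ge2$.

*A lower bound outside $\Omega$.* Put $\underline w=\min(1,a^2)(1+\|E\|/a)^{-2}$. There is $\rho_0>0$ such that

$$\int_{\Omega^c}(1-\phi)\,\mathbb E[\underline w\,c_M]\,d\nu\ \ge\ b_M\,\mathcal N(M),\qquad b_M=\mathbf 1\{\|M\|\ge\rho_0\}.\tag{6}$$

To prove this, use the invariance of $(1-\phi)\mathbf 1_{\Omega^c}$ to replace $A_H$ by $[\tilde E\ \tilde A]$ and $\cosh$ by $\exp$. Now $a$ is the norm of the first row of $\tilde A$. Completing the square in (2), the exponential term becomes

$$c\,e^{\|WM^\dagger\|^2}\ \mathbb E'\big[\underline w\,|\det\tilde A|^{2(n-r)}\big],$$

where under $\mathbb E'$ the matrix $[\tilde E\ \tilde A]-MW^\dagger$ is standard Gaussian.

With probability at least $e^{-r}$, each row of $\tilde A$ is at distance at least 1 from the span of the preceding rows. Then $a\ge1$ and $|\det\tilde A|\ge1$. Independently, $\|E\|\le\|M\|+1$ with probability bounded below. So the last expectation is at least $c(2+\|M\|)^{-2}$.

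Choose $\theta_1\in(\sqrt\theta,1)$. The set $\{\|WM^\dagger\|>\theta_1|M|_\phi\}$ lies outside $\Omega$. Its $(1-\phi)\nu$-measure is positive by the definition of $|M|_\phi$. By Fatou's lemma, this measure is lower semicontinuous in $M/\|M\|$, and so is bounded below. The left side of (6) is therefore at least

$$c\,(2+\|M\|)^{-2}e^{\theta_1^2|M|_\phi^2}-1 .$$

It is also nonnegative, and (6) follows.

*Moves and gains.* Fix the following:

- a closed subgroup $\mathcal U\subset\mathcal U_0$ containing $W\mapsto-W$;
- weights $w_t(a)$, $t\ge0$, with $\min(1,a^2)\le w_t\le\max(1,a^2)$;
- a continuous linear functional $\mathcal D$ on $C^2(\overline\Omega)$.

For $M\ne0$, let $L_{M,t}$ be the $\mathcal U$-average of $\mathbb E[w_tc_M]/\mathcal N(M)$. Call a continuous linear functional $\ell$ on $C^2(\overline\Omega)$ *coercive* if $\ell(L_{M,t})\ge c\|M\|^2/\mathcal N(M)$ for all $M$ and $t$.

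A *move* is a triple $(\phi',\tau,\sigma)$ with $\tau,\sigma\in[0,1]$. Here $\phi'(W)$ is a $\mathcal U$-invariant detector of level $\alpha$ that equals $\phi+\tau(1-\phi)$ outside $\Omega$. The *gain* of the move is

$$\mathcal G(L,b)=\int_\Omega(\phi'-\phi)L\,d\nu+\tau b+\sigma\mathcal D(L).$$

**Lemma 5.** *At least one of the following holds.*

*(i) Some move has $\inf_{M\ne0,\,t\ge0}\mathcal G(L_{M,t},b_M)>0$.*

*(ii) There are a convex $L\in C^2(\overline\Omega)$, with $L\ge0=L(0)$, and a number $\eta>0$, such that $\phi=\mathbf 1\{L>\eta\}$ almost everywhere on $\Omega$. Moreover, $\mathcal D(L)\le0$, and $\ell(L)>0$ for every coercive $\ell$. The set $\Omega\cap\{L=\eta\}$ is a nonempty hypersurface on which $\nabla L\ne0$.*

*Proof.* By (5), $\|L_{M,t}\|_{C^3}\le C/(1+\|M\|)$. So the closed convex hull $\mathcal F$ of the pairs $(L_{M,t},b_M)$ is compact in $C^2(\overline\Omega)\times\mathbb R$. Its functions are convex, nonnegative, $\mathcal U$-invariant, and zero at the origin.

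The moves form a convex set. The gain is affine in the move, and is affine and continuous on $\mathcal F$. By the minimax theorem [27], the supremum over moves and the minimum over $\mathcal F$ can be interchanged. If (i) fails, there is thus $(L,b)\in\mathcal F$ at which every move has gain at most zero. The move $(\phi,0,1)$ gives $\mathcal D(L)\le0$.

Let $\ell$ be coercive. For each $\varepsilon>0$ there is $C_\varepsilon$ such that

$$1-b_M+\|L_{M,t}\|_{C^2}\le\varepsilon+C_\varepsilon\,\ell(L_{M,t}).$$

For large $\|M\|$ the left side is at most $\varepsilon$, and for the remaining $M$ we use coercivity. The inequality extends to $\mathcal F$, on which $\ell\ge0$. Hence $\ell(L)=0$ would force $(L,b)=(0,1)$. But a move with $\tau>0$ exists, because $\int_\Omega\phi\,d\nu>0$, and its gain would be positive. Therefore $\ell(L)>0$.

Use $\cosh x-1\ge x^2/2$ and integrate over the first $m$ columns of $A_H$. This gives $\mathbb E[w_tc_M]\ge c\|W_1M^\dagger\|^2$. Integration over any subset of $\Omega$ of positive measure is therefore coercive, and so $L>0$ almost everywhere. Convexity gives $\nabla L\ne0$ wherever $L>0$. All level sets of $L$ are thus null.

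Choose $\eta>0$ with $\nu(\Omega\cap\{L>\eta\})=\int_\Omega\phi\,d\nu$. The move with $\phi'=\mathbf 1\{L>\eta\}$ on $\Omega$ and $\tau=\sigma=0$ has gain

$$\int_\Omega|\phi'-\phi|\,|L-\eta|\,d\nu .$$

This must vanish, so $\phi=\phi'$ almost everywhere on $\Omega$. Since $\Omega$ is connected, $L$ takes the value $\eta$ there. ∎

## Appendix C: Proof of Lemma 3

*1) Rotations.* For $e\in\mathbb C^{1\times m}$, let $\Xi(e)$ be the $N\times N$ matrix whose leading $(m+1)\times(m+1)$ block is

$$\begin{bmatrix}0&-e^\dagger\\ e&0\end{bmatrix}$$

and whose other entries vanish. Let $\partial_e$ be the derivative along the vector field $\Xi(e)W$. Its flow is unitary, and so preserves $\nu$ and $\Omega$. Put $\Delta=\frac14\sum_e\partial_e^2$, summed over a real orthonormal basis of $\mathbb C^{1\times m}$.

With $f(s)=1/(1+s)$, apply Lemma 5 to

$$\mathcal U=U(m)\times U(1)\times U(r-1),\qquad w_t=(1+t)f(t/a^2),\qquad \mathcal D(L)=-2\int_\Omega\phi\,\Delta L\,d\nu,$$

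where $\mathcal U$ acts on the left. Step 2 shows that (ii) implies unitary invariance on $\Omega$. Steps 3–6 show that (i) implies strict domination. Letting $\theta\uparrow1$ then proves the lemma, since $\phi=1$ almost everywhere outside $\mathcal C$.

*2) Case (ii).* Let $\chi\ge0$ be a smooth, left unitarily invariant cutoff with compact support in $\Omega$. Let $p_\nu$ be the density of $\nu$. The divergence theorem gives

$$-\int_{\{L>\eta\}}\chi\,\partial_e^2L\,d\nu=\int_{\{L=\eta\}}\chi\,p_\nu\,\frac{(\partial_eL)^2}{\|\nabla L\|}\,d(\text{area}).$$

Sum over the basis and let $\chi\uparrow\mathbf 1_\Omega$. Since $\mathcal D(L)\le0$, every $\partial_eL$ vanishes on $\Omega\cap\{L=\eta\}$. The fields $\Xi(e)W$ are thus tangent to this hypersurface, and their flows preserve $\Omega\cap\{L>\eta\}$.

These flows and $U(m)\times U(r)$ generate $U(N)$. So for each $V\in U(N)$, we have $\phi(VW)=\phi(W)$ almost everywhere on $\Omega$.

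*3) The dominating detector in case (i).* Fix a move $(\phi',\tau,\sigma)$ whose gain is at least $\mathcal G_0>0$. Define

$$h(s)=(n-1)f(s)-sf'(s),\qquad g(s)=m\int_0^1x^{m-1}h(sx)\,dx,\qquad \Gamma(\xi)=g(\|\xi\|^2)\,\xi .$$

Then $g+sg'/m=h$. Since $1+sx\ge x(1+s)$ and $m\ge2$, we have $|g^{(j)}(s)|\le C(1+s)^{-1-j}$ for $j\le2$. Consequently,

$$\|\Gamma(\xi)\|^2+\|\Gamma'(\xi)\|+\|\Gamma''(\xi)\|\le Cf(\|\xi\|^2).\tag{7}$$

This is the only use of $m\ge2$ in the proof of Theorem 1.

Write row $m+1$ of $T$ as $T_{m+1,m+1}(J,1,0,\dots,0)$. For $D\ge1$ and $0<\kappa\le1$, put

$$\xi=J/\sqrt D,\qquad \omega=f(\|\xi\|^2)/D,\qquad \epsilon=\Gamma(\xi)/\sqrt D .$$

Let $\psi=(\psi_1+\psi_2)/2$, where

$$\psi_1=\phi+\kappa\omega(\phi'-\phi),\qquad \psi_2=\begin{cases}\phi\big(e^{\kappa\sigma\Xi(\epsilon)}W\big),&W\in\Omega,\\ \phi(W),&W\notin\Omega .\end{cases}$$

Both are detectors satisfying the hypotheses of Lemma 1. Thus $P_{fa}(\psi)=\alpha$ for every $R$.

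Since $T=\Lambda A$, we have $J=(B+E)/a$. The row vector $B$ depends only on $R$ and the first $m$ rows of $A$, so it is independent of $A_H$. From now on we condition on $B$, and set

$$t=\frac{\|B\|^2}{D},\qquad \xi_0=\frac{B}{a\sqrt D},\qquad \zeta=\frac{E}{a\sqrt D},\qquad \Upsilon=\frac{\kappa\,\mathcal N(M)}{D(1+t)} .$$

Then $\xi=\xi_0+\zeta$ and $\|\xi_0\|^2=t/a^2$. The triangle inequality gives

$$(1+\|\zeta\|)^{-2}\le\frac{f(\|\xi_0+\zeta\|^2)}{f(\|\xi_0\|^2)}\le(1+\|\zeta\|)^2.\tag{8}$$

All constants below are independent of $B$, $M$, $D$, and $\kappa$.

*4) Contribution of $\psi_1$.* By (8), $D(1+t)\omega\ge\underline w$ and

$$|D(1+t)\omega-w_t|\le CD^{-1/2}\max(1,a^2)(1+\|E\|/a)^2 .$$

Using (6) outside $\Omega$ and (5) inside it,

$$\mathbb E\int(\psi_1-\phi)c_M\,d\nu\ \ge\ \Upsilon\Big[\int_\Omega(\phi'-\phi)L_{M,t}\,d\nu+\tau b_M-CD^{-1/2}\Big].\tag{9}$$

*5) Contribution of $\psi_2$.* A change of variables and Taylor's formula give

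$$\int(\psi_2-\phi)c_M\,d\nu=-\kappa\sigma\int_\Omega\phi\,\partial_\epsilon c_M\,d\nu+O\big(\kappa^2\|\epsilon\|^2\,\|c_M\|_{C^2(\overline\Omega)}\big).$$

By (5), (7), and (8), the remainder has expectation $O(\kappa\Upsilon)$.

The expectation of the first term depends on $B$ only through $\|B\|$. To see this, rotate $B$, the first $m$ columns of $A_H$, and the first $m$ rows of $W$ simultaneously. The term is linear in $\epsilon$, so we may replace $\epsilon$ by its average $\bar\epsilon$ over the direction of $B$.

Under this average, $\Gamma(\xi_0)$ vanishes. The derivative $\Gamma'(\xi_0)\zeta$ becomes $(g+sg'/m)\zeta=h(s)\zeta$, with $s=t/a^2$. By (7) and (8),

$$\|\Gamma(\xi_0+\zeta)-\Gamma(\xi_0)-\Gamma'(\xi_0)\zeta\|\le Cf(t/a^2)\big(\|\zeta\|^2+\|\zeta\|^3\big).$$

Here we use the bound on $\Gamma''$ when $\|\zeta\|\le1$, and the bound on $\Gamma'$ otherwise. Thus

$$D\bar\epsilon=e_0+O\big(D^{-1/2}f(t/a^2)(1+\|E\|/a)^3\big),\qquad e_0=h(t/a^2)\,E/a .$$

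By (5), the error contributes $O(D^{-1/2}\Upsilon)$. Step 6 proves that

$$\text{the }\mathcal U\text{-average of }\ \mathbb E[\partial_{e_0}c_M]\ \text{ equals }\ \frac{2\,\mathcal N(M)}{1+t}\,\Delta L_{M,t}.\tag{10}$$

It follows that

$$\mathbb E\int(\psi_2-\phi)c_M\,d\nu\ \ge\ \Upsilon\big[\sigma\mathcal D(L_{M,t})-C(D^{-1/2}+\kappa)\big].$$

Adding (9), we obtain

$$\mathbb E\int(\psi-\phi)c_M\,d\nu\ \ge\ \tfrac12\Upsilon\big[\mathcal G_0-C(D^{-1/2}+\kappa)\big].$$

Choose $D$ large and $\kappa$ small. The right side is then positive for every $B$ and every $M\ne0$, and (1) gives strict domination.

*6) Proof of (10).* Because $-I\in\mathcal U$, we may replace $\cosh$ by $\exp$. Let $M_1$ be the first row of $M$ and $w_{m+1}$ row $m+1$ of $W$. Put

$$y=W_1M_1^\dagger,\qquad z=w_{m+1}M_1^\dagger,\qquad u=|z|^2,\qquad v=\|y\|^2 .$$

The first row of $A_H$ contributes the factor $e^{2\operatorname{Re}(Ey+az)}$. The other rows are independent of it, and their first $m+1$ entries are standard Gaussian. Their contribution, after taking expectations and averaging over $U(r-1)$, is a factor $\Pi(W)$ invariant under $U(m+1)$. In particular, $\partial_e\Pi=0$.

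Set $f_j=\mathbb E[f(t/a^2)a^{2j}]$ and $h_j=\mathbb E[h(t/a^2)a^{2j}]$. Integration by parts in the $\mathrm{Gamma}(n)$ law of $a^2$ gives

$$f_{j+1}-(j+1)f_j=h_j .\tag{11}$$

The average of $e^{2a\operatorname{Re}z}$ over the phase of $z$ is $\sum_ja^{2j}u^j/(j!)^2$. Hence

$$L_{M,t}=\frac{1+t}{\mathcal N(M)}\,(\Pi\Psi-f_0),\qquad \Psi=e^v\sum_{j\ge0}\frac{f_ju^j}{(j!)^2}.$$

We have $\partial_ey=-e^\dagger z$ and $\partial_ez=ey$. So $u+v$ is constant along the flows, $\sum_e(\partial_eu)^2=4uv$, and $\sum_e\partial_e^2u=4(v-mu)$. With $\partial=\partial_u-\partial_v$, this gives $\Delta\Psi=v^{1-m}\partial(uv^m\partial\Psi)$. By (11),

$$\partial\Psi=e^v\sum_{j\ge0}\frac{h_ju^j}{j!\,(j+1)!},\qquad \Delta\Psi=e^v\sum_{j\ge0}\frac{u^j}{(j!)^2}\big[vh_j-(m+v)\,j\,h_{j-1}\big].$$

On the other hand, tilting by $e^{2\operatorname{Re}Ey}$ shifts the mean of $E$ to $y^\dagger$. Therefore

$$\begin{aligned}\mathbb E\,\partial_{e_0}e^{2\operatorname{Re}(Ey+az)}&=\mathbb E\Big[h(t/a^2)\,2\operatorname{Re}\big(Ey-\|E\|^2z/a\big)\,e^{2\operatorname{Re}(Ey+az)}\Big]\\ &=e^v\,\mathbb E\Big[h(t/a^2)\Big(2v-\frac{m+v}{a}\,\frac{\partial}{\partial a}\Big)e^{2a\operatorname{Re}z}\Big].\end{aligned}$$

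The phase average of the last expression is $2\Delta\Psi$. Multiplying by $\Pi$ proves (10). ∎

## Appendix D: Proof of Lemma 4

Apply Lemma 5 with $\mathcal U=\mathcal U_0$, $w_t=1$, and $\mathcal D=0$. Then $L_{M,t}=k_M/\mathcal N(M)$. In case (i), the detector $\phi'$ strictly dominates $\phi$, by (1), (6), and $\underline w\le1$.

Suppose (ii) holds. The open convex set $\Omega\cap\{L<\eta\}$ agrees almost everywhere with each of its left unitary images, and so equals them. Its boundary in $\Omega$, the hypersurface $\{L=\eta\}$, is then invariant as well.

This hypersurface contains a point $W$ outside the exceptional set of Lemma 2, because that set has codimension at least two. Thus $L(W^+)=L(W^-)=\eta$. But Lemma 2 says that $L\mapsto L(W^+)-L(W^-)$ is coercive, which contradicts (ii). ∎

## Appendix E: Proof of Theorem 2

*1) Triangular invariance.* Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. Consider detectors invariant under $Z_P\mapsto Z_PU$ and under

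$$Z\mapsto[gZ_P\ \ s^{-1/2}gZ_S],\qquad g\in\mathcal T,\ s>0 .$$

They are CFAR in $(R,\gamma)$, and their $P_d$ is a continuous function of $M$ alone. So we take $R=I$ and $\gamma=1$.

The action of $(g,s)$ on $\{Z_P\ne0,\ S_S\succ0\}$ is proper, since the secondary data determine $s^{-1/2}g$ continuously and the primary data then determine $s$. For a proper action, the likelihood ratio of the maximal invariant is the ratio of the integrals of the two densities over the group, weighted by the Jacobian and left Haar measure [28]. Hence

$$P_d(\psi)=e^{-\|M\|^2}\,\mathbb E_0[\psi\,(1+\Phi_M)],\qquad \Phi_M(Z)=\frac{\int\bar c_M(gZ_P)\,d\mu_Z}{\int d\mu_Z},\tag{12}$$

where $\mathbb E_0$ is the null expectation and

$$\bar c_M(Y)=\mathbb E_U\cosh\big(2\operatorname{Re}\operatorname{Tr}H^\dagger YUM^\dagger\big)-1\ge0,$$

$$d\mu_Z=|\det g|^{2K}s^{-NK_S-1}e^{-\operatorname{Tr}g(S_P+S_S/s)g^\dagger}\prod_ig_{ii}^{1-2i}\,dg\,ds .$$

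Let $\mathcal Z$ be the set of data satisfying three conditions:

- $S_S\succ0$;
- the first $\min(N,K_P)$ rows of $Z_P$ are linearly independent;
- the leading $2\times2$ blocks of $S_P$ and $S_S$ are not proportional.

Its complement is a real algebraic set of codimension at least two. So $\mathcal Z$ is open, connected, and of full measure.

*2) Two forms of $\Phi_M$.* Let $T_s$ be the Cholesky factor of $S_P+S_S/s$. Let $d_i(s)$ be the leading principal minors of that matrix, and put $W_s=T_s^{-1}Z_P$. The substitution $A=gT_s$ has Jacobian $\prod_i(T_s)_{ii}^{2(N-i)+1}$ and produces the Bartlett density of Lemma 1. Thus

$$\Phi_M(Z)=\int\tilde k_M(W_s)\,\pi_Z(ds),\qquad \tilde k_M(W)=\mathbb E\,\bar c_M(AW),\tag{13}$$

$$\pi_Z(ds)\ \propto\ s^{-NK_S-1}\,d_N(s)^{-(K-N+1)}\prod_{i<N}d_i(s)^{-2}\,ds .\tag{14}$$

For $Z\in\mathcal Z$, the density in (14) is of order $s^{NK_P-1}$ at zero and $s^{-\min(N,K_P)K_S-1}$ at infinity. So $\pi_Z$ is a probability measure and all the integrals are finite.

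Integrating first over $s$ instead, we see that $S_S$ enters (12) only through the factor $(\operatorname{Tr}gS_Sg^\dagger)^{-NK_S}$. If $e^{-\varepsilon}S_S\preceq S_S'\preceq e^\varepsilon S_S$, replacing $S_S$ by $S_S'$ therefore changes $\log\Phi_M$ by at most $2NK_S\varepsilon$.

For $Z$ near $Z^*\in\mathcal Z$, the LQ factorization gives $g\in\mathcal T$ near $I$ and a unitary $U$ with $gZ_PU=Z_P^*$. Since $\Phi_M$ is invariant under these maps,

$$\Phi_M(Z)/\Phi_M(Z^*)\to1\quad\text{as }Z\to Z^*,\ \text{ uniformly in }M\ne0 .\tag{15}$$

*3) A family of boundary points.* The supports of $\phi\,dZ$ and $(1-\phi)\,dZ$ in $\mathcal Z$ are nonempty closed sets covering a connected space. They therefore share a point.

Multiply this point by $\operatorname{diag}(V,I_{N-2})$, with $V\in U(2)$. Because $m\ge2$, these maps preserve $\phi$. The ratio $\delta=(S_P)_{11}/(S_S)_{11}$ sweeps a nondegenerate interval. For each interior value $\delta$, which is necessarily positive, we obtain a point $Z^\delta\in\mathcal Z$ in both supports.

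These maps change $W_s$ only by a unitary transformation of its first two rows, which leaves $\tilde k_M$ unchanged. In (14) they change only $d_1$, which is proportional to $\delta+1/s$. Fix an interior value $\delta_0$, and write $Z^0=Z^{\delta_0}$, $\pi_\delta=\pi_{Z^\delta}$, and $\pi=\pi_{\delta_0}$. Then

$$\frac{d\pi_\delta}{d\pi}\ \propto\ \big(1+(\delta-\delta_0)x\big)^{-2},\qquad x=\frac{s}{1+s\delta_0}\in[0,1/\delta_0].$$

Each of these functions is bounded. Their derivatives in $\delta$ at $\delta_0$ are nonzero multiples of the powers of $x$. By the Weierstrass theorem, their linear span is uniformly dense in the continuous functions of $s\in[0,\infty]$.

*4) A combination that is positive for all signals.* Sub-Gaussianity of $\|A_H\|$ gives the upper bound in

$$e^{\|W_1\|^2\|M\|^2/K_P}-1\ \le\ \tilde k_M(W)\ \le\ e^{C\|W\|^2\|M\|^2}-1 .$$

For the lower bound, integrate over the first $m$ columns of $A_H$ and apply Jensen's inequality to $U$.

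The first row of $Z_P^0$ is nonzero. Restricting (13) to $1\le s\le2$ therefore gives $\Phi_M(Z^0)\ge c'(e^{c\|M\|^2}-1)$, with $c'>0$. Since $\|W_s\|^2=O(s)$, there is $s_0>0$ such that

$$\tilde k_M(W_s)\le\tfrac12\Phi_M(Z^0)\qquad\text{for all }s\le s_0\text{ and all }M .$$

Choose a continuous $\beta\ge0$, supported in $[0,s_0]$, with $\int\beta\,d\pi=1$. Approximate $1-\beta$ uniformly to within $1/8$ by a finite combination of the densities $d\pi_\delta/d\pi$, and subtract the $\pi$-mean of the combination. The result is a function $\sum_ju_j\,d\pi_{\delta_j}/d\pi$ within $1/4$ of $1-\beta$, with $\sum_ju_j=0$. By (13),

$$\sum_ju_j\Phi_M(Z^{\delta_j})\ \ge\ \Big(1-\frac12-\frac14\Big)\Phi_M(Z^0)=\frac14\Phi_M(Z^0).\tag{16}$$

Boundedness of the densities also gives $\Phi_M(Z^{\delta_j})\le C\Phi_M(Z^0)$.

*5) The dominating detector.* By (15), each $Z^{\delta_j}$ has a neighborhood $O_j$ on which $\Phi_M/\Phi_M(Z^{\delta_j})$ is within $\varepsilon$ of 1, for all $M\ne0$. Enlarge $O_j$ to be invariant under the maps of Step 1 and under right unitary multiplication of $Z_S$. This preserves the bound. Put

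$$\zeta_j=\frac{(1-\phi)\mathbf 1_{O_j}}{\mathbb E_0[(1-\phi)\mathbf 1_{O_j}]}\quad\text{if }u_j>0,\qquad \zeta_j=\frac{\phi\,\mathbf 1_{O_j}}{\mathbb E_0[\phi\,\mathbf 1_{O_j}]}\quad\text{otherwise}.$$

The denominators are positive by Step 3. For small $\kappa>0$, the function $\psi=\phi+\kappa\sum_ju_j\zeta_j$ takes values in $[0,1]$. It has $P_{fa}=\alpha$ for all $(R,\gamma)$, because $\sum_ju_j=0$.

If $\varepsilon$ is small enough, (12) and (16) give, for every $M\ne0$,

$$P_d(\psi)-P_d(\phi)\ \ge\ \frac\kappa8\,e^{-\|M\|^2}\,\Phi_M(Z^0)>0 .$$

Both detection probabilities are continuous functions of $M$, and each sphere $\|M\|^2=\rho$ is compact. The worst-case $P_d$ is therefore strictly larger at every positive SNR. ∎
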